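# When Fractional Is Better: Optimal Derivative Orders for the Exact Prediction Risk with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehouachi and Jabari showed that the best order $\beta^\star$ for a derivative feature lies below the PDE order $m$. Their theorem concerns one feature and a surrogate bias–variance criterion, and its gap closes at a finite sample size. We study the exact prediction risk for isotropic Gaussian inputs in white noise of level $\sigma^2/n$. The backbone may be any function of the low Fourier modes and the pointwise features.

For one channel, a spectrum that is strictly decreasing and concave in log–log scale, and any nonconstant function of the top-order derivatives, we prove that $\beta^\star<m$ for every $n$. The optimum is the only critical point and does not depend on the nonlinearity. For power-law spectra and wide frequency bands we give a Lambert-$W$ formula for the gap, with relative error tending to zero uniformly in $n$ above an explicit lower bound.

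For power-law spectra we also treat several channels. In a high-resolution limit where noise swamps the physical derivative but not the input, all optimal orders are sub-physical for every semilinear operator. At fixed resolution and vanishing noise this fails: for top-order targets, an even number of channels and a wide enough search range, every optimal order exceeds $m$.

## 1 Introduction

Neural operators such as the FNO [1] usually receive only the values of the input function. Mehouachi and Jabari [2] add fractional derivatives with trainable orders and report gains across several backbones. Their main theorem (Optimal Derivative Order) addresses which order to supply. For a spectrum $S(\xi)\propto|\xi|^{-2s-d}$ with $s>m+d/2$, it minimizes the criterion

$$C_B\int_{|\xi|>\xi_c}|\xi|^{2(m-\beta)}S\,d\xi+C_V\frac{\sigma^2}{n}\int_{|\xi|\le\xi_{\max}}|\xi|^{2\beta}d\xi\tag{1}$$

over $\beta\in[0,m]$, and obtains

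$$m-\beta^\star=\frac{A_c-\ln(n/\sigma^2)}{2\ln(\xi_c\xi_{\max})}+O(1/\ln\xi_c),\qquad A_c=2s\ln\xi_c+(2m+d)\ln\xi_{\max}.\tag{2}$$

Here $\xi_c$ is the backbone's cutoff and $\xi_{\max}$ is the highest resolved frequency.

This result has three limits. The two terms of (1) model the error, but they are not computed from a predictor. The gap (2) closes near $n^\star=\sigma^2e^{A_c}$. Only one order is analyzed, although the architecture learns several.

**Is the optimal order sub-physical for the error that a predictor actually makes?** We answer this in a Gaussian model, in three steps. First, we reduce the risk of a nonlinear target to approximation by exponential sums (§3). Second, for one channel and targets that depend on the top-order derivatives, we show under a shape condition on the spectrum that

$$\boxed{\beta^\star<m\quad\text{for every }n<\infty\text{ and }\sigma>0.}$$

For power laws we also compute the gap on both sides of the former threshold (§4). Third, again for power laws, we identify a regime in which the conclusion extends to several channels and semilinear operators, and a regime in which it fails (§5). All our statements concern the prediction risk, which takes the place of (1).

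How does this relate to other work on noisy operator learning? Patel et al. [3] showed that input noise attenuates a least-squares operator. The attenuation factor is the Wiener filter, which is also central here. Rates for learning unbounded linear operators from noisy outputs appear in [4, 5], and optimal multipliers for stable differentiation in [6]. These works do not optimize the order of an input feature. Our tools are classical: Gaussian chaos [7], comparison of experiments [8], sign-change arguments [9], confluent exponential sums [10], and the Müntz distance formula [11].

## 2 Background

### 2.1 Inputs and Noise

Fix integers $m,d\ge1$ and cutoffs $1<\xi_c<\xi_{\max}<\infty$. Let $u$ be a real, centered, stationary Gaussian field on $\mathbb R^d$. Its spectral density $S(|\xi|)$ is radial and satisfies $\int(1+|\xi|^{2m})S\,d\xi<\infty$. We normalize so that a real Fourier multiplier $\chi(D)$ gives $\operatorname{Var}\chi(D)u(0)=\int|\chi|^2S\,d\xi$.

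We observe
$$y=\mathbf 1_{|D|\le\xi_{\max}}(u+\zeta),$$
where $\zeta$ is independent Gaussian white noise of spectral density $\varepsilon=\sigma^2/n>0$. Write $y=y^{\rm lo}+y^{\rm hi}$ for the split at frequency $\xi_c$.

With this choice of $\varepsilon$, the noise energy in $|D|^\beta y$ is the variance term of (1), up to $C_V$. The choice is literal when each input is an average of $n$ measurements. If the noise does not average out, take $\varepsilon=\sigma^2$. The number of training examples is discussed in Remark 4.2.

**Assumption 2.1 (Spectral Shape).** On $t\ge0$, the function $t\mapsto\ln S(e^t)$ is finite, $C^1$, concave and strictly decreasing.

**Assumption 2.2 (Power Law).** $S(|\xi|)=|\xi|^{-2s-d}$ for $|\xi|\ge1$, with $s>m$.

The second assumption implies the first, and a constant factor in $S$ can be absorbed into $\sigma^2$. Assumption 2.1 also covers Matérn, exponential and Gaussian spectra.

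### 2.2 Targets and Examples

Let $Z=(\partial^\alpha u(0))_{|\alpha|\le m}$. A *target* is a square-integrable variable $f(Z)$, that is, the value at a point of a possibly nonlinear differential operator. We use two classes.

- A target is *top-order* if it depends only on $\nabla^mu(0)$ and is not almost surely constant. Examples are $\Delta u$, $|\nabla u|^2$ and $\det\nabla^2u$.
- A target has a *linear part of order $m$* if its best $L^2$ approximation by an affine function of $Z$ involves a derivative of order $m$.

The second class contains every semilinear target $\mathcal Lu+\mathcal N[u]$ with $\mathcal L$ of order exactly $m$ and $\mathcal N$ of lower order. Indeed, by Gaussianity the best affine approximation of $\mathcal N[u]$ involves only lower derivatives. The Burgers operator $u_{xx}-uu_x$ and the KdV operator $-u_{xxx}-6uu_x$ are examples.

### 2.3 Fractional Channels

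**Definition 2.3 (Channel and Risk).** The channel of order $\beta\in\mathbb R$ is the vector
$$\mathfrak D^\beta y=\big(|D|^{\beta-|\alpha|}\partial^\alpha y^{\rm hi}(0)\big)_{|\alpha|\le m}.$$
For a list $\boldsymbol\beta=(\beta_1,\dots,\beta_k)$, put $X_{\boldsymbol\beta}=(y^{\rm lo},\mathfrak D^{\beta_1}y,\dots,\mathfrak D^{\beta_k}y)$ and
$$R_f(\boldsymbol\beta)=\inf_{g\text{ measurable}}\mathbb E\,|f(Z)-g(X_{\boldsymbol\beta})|^2.$$
An order listed $j$ times supplies $\partial_\beta^i\mathfrak D^\beta y$ for $0\le i<j$.

The convention on repeated orders is the limit of distinct orders. It makes the risk continuous and does not change its infimum over a cube of orders (Appendix A).

Since $y^{\rm lo}$ is known, a channel of order $\beta\ge0$ may equally be applied to $y$. The order-zero channel therefore supplies the raw value $y(0)$, together with its Riesz transforms. In one dimension, a channel supplies both phases of the Weyl derivative.

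The backbone $g$ mirrors the two paths of an FNO layer: it has global access to the modes below $\xi_c$ and pointwise access to the features. Some restriction of this kind is necessary. A backbone that saw the whole field $|D|^\beta y^{\rm hi}$ could invert the multiplier, and all orders would be equivalent.

## 3 Spectral Reduction: From Risk to Exponential Sums

Use the log-frequency $t=\ln(|\xi|/\xi_c)$, and set
$$L=\ln(\xi_{\max}/\xi_c),\qquad\eta=\varepsilon/S(\xi_c),\qquad e_\lambda(t)=e^{\lambda t}.$$
Define the signal measure $\mu$ on $[0,\infty)$, and the observation measure $\nu$ and Wiener filter $w$ on $[0,L]$, by
$$d\mu=\frac{S(\xi_ce^t)}{S(\xi_c)}e_d(t)\,dt,\qquad d\nu=d\mu+\eta\,e_d(t)\,dt,\qquad w=\frac{d\mu}{d\nu}=\frac S{S+\varepsilon}.$$
Under Assumption 2.2, $d\mu=e^{-2st}dt$.

Let $\mathcal V(\boldsymbol\beta)$ be the span of the functions $t^ie_\beta$, where $\beta$ is in the list and $i$ is less than its multiplicity. Put

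$$q(\phi;\boldsymbol\beta)=\max_{0\ne p\in\mathcal V(\boldsymbol\beta)}\frac{\big(\int_0^L\phi p\,d\mu\big)^2}{\|p\|_\nu^2}=\|w\phi\|_\nu^2-\operatorname{dist}_\nu\big(w\phi,\mathcal V(\boldsymbol\beta)\big)^2.\tag{3}$$

Let $\mathcal Z$ be the Hilbert space spanned by the components of $Z$. Write $f_j\in\mathcal Z^{\otimes j}$ for the Hermite coefficients of $f(Z)$, normalized so that $\operatorname{Var}f(Z)=\sum_{j\ge1}\|f_j\|^2$.

**Proposition 3.1 (Exact Risk).** Under Assumption 2.1, define the symmetric operator $T$ on $\mathcal Z$ by $\langle z,Tz\rangle=\operatorname{Var}\mathbb E[z\mid X_{\boldsymbol\beta}]$. Then

$$R_f(\boldsymbol\beta)=\sum_{j\ge1}\big(\|f_j\|^2-\langle f_j,T^{\otimes j}f_j\rangle\big).\tag{4}$$

For a top-order target,

$$R_f(\boldsymbol\beta)=\sum_{j\ge1}(1-\varrho^j)\|f_j\|^2,\qquad\varrho=\varrho^{\rm lo}+c\,q(e_m;\boldsymbol\beta)\in(0,1),\tag{5}$$

where $\varrho^{\rm lo}\ge0$ and $c>0$ depend on neither $f$ nor $\boldsymbol\beta$.

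The proof is in Appendix A. For top-order targets, the best orders are therefore the exponents that best approximate the filtered symbol $we_m$.

## 4 One Channel: Why the Gap Never Closes

### 4.1 The Optimal Order

The filter $w$ decreases with frequency, so $we_m$ grows more slowly than $e_m$. This holds at every positive noise level, and it leads to our main result.

**Theorem 4.1 (Optimal Order without a Threshold).** Under Assumption 2.1, for every $\varepsilon>0$ and all cutoffs, there is a number $\beta^\star<m$ with the following properties.

**(i)** For every top-order target, the one-channel risk satisfies $R_f'<0$ on $(-\infty,\beta^\star)$ and $R_f'>0$ on $(\beta^\star,\infty)$.

**(ii)** $\beta^\star$ is strictly decreasing in each of $\varepsilon=\sigma^2/n$, $\xi_c$ and $\xi_{\max}$ when the other two are fixed. It tends to $m$ as $\varepsilon\to0$.

**(iii)** For each $\beta$ there is a randomized map, independent of $f$, that turns $X_{\beta^\star}$ into an observation $\tilde X$ such that $(\nabla^mu(0),\tilde X)$ and $(\nabla^mu(0),X_\beta)$ have the same law.

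The proof is in Appendix B.1. The decay of $S$ matters: if $S$ is constant on $[\xi_c,\xi_{\max}]$, then $w$ is constant and (3) gives $\beta^\star=m$.

**Remark 4.2 (Any Loss and Any Training Set Size).** Suppose each example is an independent field probed at one point, with a label generated from $\nabla^mu(0)$. Apply the map in (iii) to each training and test input. Any learning rule that uses order $\beta$ is then reproduced in law by a randomized rule that uses $\beta^\star$. So for given $S$ and $\varepsilon$, the order $\beta^\star$ minimizes the minimax risk for every class of top-order targets, every loss and every number of examples.

### 4.2 The Closed Form

Put $a=s-m$, $b=2m+d$, and

$$\gamma=\frac{2a\ln\xi_c+b\ln\xi_{\max}-\ln(n/\sigma^2)}{2L},\qquad K(\delta)=\frac{8(2a+\delta)(a+\delta)^2}{b-2\delta}.\tag{6}$$

Under Assumption 2.2, $\eta=e^{(2\gamma-b)L}$. Let $\gamma_+=\max(\gamma,0)$, and let $W$ be the Lambert function, the inverse of $x\mapsto xe^x$ on $(0,\infty)$.

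**Theorem 4.3 (Uniform Formula for the Gap).** Under Assumption 2.2, fix $\kappa\in(0,b/2)$. There are $C$ and $L_0$, depending only on $s,m,d,\kappa$, such that for all $L\ge L_0$ and all $\gamma\le b/2-\kappa$, the gap $\delta^\star=m-\beta^\star$ satisfies

$$\boxed{\;|\delta^\star-\delta_W|\le C\,\frac{\ln L}{L}\min\Big\{\delta_W,\frac1L\Big\},\qquad\delta_W=\frac{W\big(K(\gamma_+)L^2e^{2\gamma L}\big)}{2L}.\;}$$

The proof is in Appendix B.2. The condition on $\gamma$ reads $n\ge\sigma^2\xi_c^{2s+d}e^{2\kappa L}$, so it places no upper bound on $n$. Using $W(x)=\ln x-\ln W(x)$, and $W(x)\sim x$ at zero, we obtain three regimes as $L\to\infty$.

1. **Below the threshold.** For $\gamma$ in a compact subset of $(0,b/2)$,
$$\delta^\star=\gamma+\frac{\ln L+\ln\big(K(\gamma)/(2\gamma)\big)}{2L}+O\Big(\frac{\ln L}{L^2}\Big).$$
For fixed $\xi_c$, the main term of (2) equals $\gamma+O(1/L)$. We thus recover the leading term of [2] for the true risk, with two further terms.
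2. **At the threshold.** For $\gamma=0$, $\delta^\star\sim(\ln L)/L$.
3. **Beyond the threshold.** If $L^2e^{2\gamma L}\to0$,
$$\delta^\star\sim\frac{8a^3}{b}\,L\,\xi_c^{2a}\xi_{\max}^{b}\,\frac{\sigma^2}{n}.$$

For the prediction risk, the threshold marks a change from logarithmic decay of the gap to decay like $1/n$.

### 4.3 Raw Inputs and Other Derivatives

The architecture of [2] keeps the raw input and uses one-sided derivatives. The next result, proved in Appendix B.3, treats each of these choices.

**Proposition 4.4 (Variants).**

**(i)** Under Assumption 2.2, fix $\kappa\in(0,m)$. There is $L_0$ such that for all $L\ge L_0$, all $\gamma\le m-\kappa$ and every top-order target,
$$\inf_{0<\beta<m}R_f(0,\beta)<\inf_{\beta\ge m}R_f(0,\beta).$$

**(ii)** Under Assumption 2.1 with $d=1$, let $\chi(\xi)=i\xi$ (Weyl), or let $\chi(\xi)=(1-e^{-ih\xi})/h$ with $\xi_{\max}\le\pi/h$ (untruncated Grünwald–Letnikov). Replace the channel by the scalar $\chi(D)^\beta y^{\rm hi}(0)$, and let the target be a nonconstant square-integrable function of $\chi(D)^mu(0)$. For every $\varepsilon>0$, some order below $m$ has strictly smaller risk than every order $\beta\ge m$.

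## 5 Several Channels: Where the Gap Survives

We now give the backbone the order-zero channel and $k\ge1$ learned orders in $[0,\bar\beta]$, where $\bar\beta\ge m$ is fixed. For orders below $s$, let $R_f^0$ denote the noise-free risk, with $\varepsilon=0$ and $\xi_{\max}=\infty$.

### 5.1 Noise as a Ceiling on the Order

**Theorem 5.1 (All Orders Are Sub-Physical at High Resolution).** Under Assumption 2.2, fix $\xi_c$, $k$, a target $f$ and $\gamma\in(0,m)$. Let $\xi_{\max}\to\infty$, with $\sigma^2/n$ determined by (6). Put $\beta_c=m-\gamma$.

**(i)** The optimal risk converges:
$$\min_{\boldsymbol\beta\in[0,\bar\beta]^k}R_f(0,\boldsymbol\beta)\longrightarrow\min_{\boldsymbol\beta\in[0,\beta_c]^k}R_f^0(0,\boldsymbol\beta).$$

**(ii)** If $f$ has a linear part of order $m$, then any choice of minimizers satisfies
$$\boxed{\limsup\,\max_j\beta_j^\star\le m-\gamma<m.}$$

**(iii)** If $f$ is top-order, all $k$ optimal orders converge to $m-\gamma$. If $f$ is also linear, the limit in (i) equals
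$$v^{\rm hi}\Big(\frac m{2s-m}\Big)^2\Big(\frac\gamma{2(s-m)+\gamma}\Big)^{2k},$$
where $v^{\rm hi}$ is the variance of the part of $f(Z)$ above frequency $\xi_c$.

The proof is in Appendix C. Its main step shows that a fixed number of channels cannot cancel one another's noise, even when their orders merge and their weights diverge. Part (ii) covers the Burgers and KdV operators.

**Remark 5.2 (Fractional versus Integer Orders).** Take a linear top-order target and a noninteger $\gamma$. By Lemma C.1 and (12) below, the risk with all the integer orders $0,1,\dots,\lfloor\bar\beta\rfloor$ tends to
$$v^{\rm hi}\prod_{j=0}^{\lfloor\beta_c\rfloor}\Big(\frac{m-j}{2s-m-j}\Big)^2>0.$$
Adding higher integer orders does not lower this limit. The limit with fractional orders decreases geometrically in $k$.

### 5.2 A Parity Law at Small Noise

Unlike Theorem 4.1, the conclusion of Theorem 5.1 cannot hold at all noise levels.

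**Theorem 5.3 (Parity Law).** Under Assumption 2.2, fix both cutoffs, $k$ and a top-order target. Put $\lambda_j=m+j(2s+d)$ and suppose $\bar\beta>\lambda_{k-1}$. There are constants $c_0,\dots,c_{k-1}>0$ such that, as $\eta\to0$, every minimizer $\beta_0^\star\le\dots\le\beta_{k-1}^\star$ of $R_f(0,\cdot)$ on $[0,\bar\beta]^k$ satisfies
$$\beta_j^\star=\lambda_j+(-\eta)^{k-j}\big(c_j+o(1)\big).$$
In particular, for small enough noise, exactly one learned order is below $m$ when $k$ is odd, and all learned orders are above $m$ when $k$ is even.

The proof is in Appendix D. The high orders reproduce successive terms of the expansion of the Wiener filter, so they act as denoisers.

## 6 Discussion and Conclusion

In this model, a single channel serving a top-order target is sub-physical because the signal-to-noise ratio falls with frequency. The three trends tested in [2], in noise, sample size and number of modes, correspond to the strict monotonicities in Theorem 4.1(ii). With several channels, the answer depends on the noise regime.

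**Limitations.** Our inputs are Gaussian and isotropic. Our targets are differential operators rather than finite-time solution maps. A deep FNO can move high-frequency information into its low modes between layers, which Definition 2.3 does not allow. The results for several channels are asymptotic and do not cover the transition between the two regimes of §5.

## Appendix A: The Reduction

### A.1 Proof of Proposition 3.1

Conditional expectation given a closed Gaussian subspace acts on the $j$th chaos as the $j$th tensor power of the orthogonal projection onto that subspace [7, Ch. 4]. The compression of this projection to $\mathcal Z$ is $T$. This gives (4).

To compute $T$, take the real span of the functions $(i\theta)^\alpha$, $|\alpha|\le m$, on the unit sphere. Give it the inner product $S(\xi_c)\xi_c^d\int\omega\,\overline{\omega'}\,d\theta$, which is real because $\omega(-\theta)=\overline{\omega(\theta)}$. Choose an orthonormal basis $(\omega_\ell)$.

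Each $z\in\mathcal Z$ has a unique polynomial symbol $\hat z$. On $|\xi|>\xi_c$ we can write $\hat z=\sum_\ell z_\ell(t)\omega_\ell(\theta)$ with $z_\ell\in\operatorname{span}(e_0,\dots,e_m)$.

The channels span the variables $(p\omega_\ell)(D)y^{\rm hi}(0)$ with $p\in\mathcal V(\boldsymbol\beta)$. Such a variable has variance $\|p\|_\nu^2$ and covariance $\int_0^Lz_\ell p\,d\mu$ with $z$. Variables with different $\ell$ are independent, and all are independent of $y^{\rm lo}$. Hence

$$\langle z,Tz\rangle=\int_{|\xi|\le\xi_c}|\hat z|^2\frac{S^2}{S+\varepsilon}\,d\xi+\sum_\ell q(z_\ell;\boldsymbol\beta).\tag{7}$$

If $\hat z$ is homogeneous of degree $m$, each $z_\ell$ is a multiple of $e_m$. Both terms of (7), and also $\|z\|^2$, are then proportional to the angular integral of $|\hat z|^2$. So $\langle z,Tz\rangle=\varrho\|z\|^2$ on this subspace, with $\varrho$ as in (5). We have $\varrho>0$ because $\int_0^L e_me_\beta\,d\mu>0$, and $\varrho<1$ because $w<1$. The coefficients of a top-order target lie in tensor powers of this subspace, which gives (5). ∎

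Formulas (4) and (7) also hold for $R_f^0$, with $L=\infty$ and $\nu=\mu$. By dominated convergence, (4) is continuous in $T$ on $0\le T\le\mathrm{Id}$. If $0\le T\le T'$, then $T^{\otimes j}\le T'^{\otimes j}$, so the corresponding risks satisfy

$$R-R'\ge\langle f_1,(T'-T)f_1\rangle\ge0.\tag{8}$$

### A.2 Standard Facts on Exponential Sums

**Bases.** For a list $\boldsymbol\lambda$ of length $N$, the divided differences of $\lambda\mapsto e^{\lambda t}$ at $\lambda_1,\dots,\lambda_i$, for $1\le i\le N$, form a basis of $\mathcal V(\boldsymbol\lambda)$. By the Hermite–Genocchi formula, the $i$th one equals $t^{i-1}/(i-1)!$ times the average of $\exp(t\sum_{j\le i}x_j\lambda_j)$ over the probability simplex.

These functions and their $t$-derivatives are jointly continuous in $(t,\boldsymbol\lambda)$. On a fixed bounded interval, their Gram matrix is therefore uniformly invertible for $\boldsymbol\lambda$ in a compact set. For such lists,

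$$|p(t)|\le C(1+t)^Ne^{t\max\boldsymbol\lambda}\|p\|_{L^2[0,1]}\qquad(t\ge0,\ p\in\mathcal V(\boldsymbol\lambda)).\tag{9}$$

It also follows that $q$ and $R_f$ are continuous in the list. Under Assumption 2.2, dominated convergence gives the same for $R_f^0$ when all orders are below $s$.

**Zeros.** By Rolle's theorem, applying $\partial_t-\lambda$ lowers the number of zeros by at most one. So a nonzero element of $\mathcal V(\boldsymbol\lambda)$ has at most $N-1$ real zeros, counted with multiplicity.

Consequently, a nonzero continuous function $r$ that is orthogonal to $\mathcal V(\boldsymbol\lambda)$, for a positive density on an interval, changes sign at least $N$ times. Indeed, suppose it changes sign only $N'<N$ times. A sublist of length $N'+1$ provides a nonzero $p$ vanishing at those points. These zeros are simple and $p$ has no others. Then $rp$ has one sign, which contradicts orthogonality.

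## Appendix B: One Channel

### B.1 Proof of Theorem 4.1

Write $q(e_m;\beta)=A(\beta)^2/N(\beta)$, where
$$A(\beta)=\int_0^Le_{m+\beta}\,d\mu,\qquad N(\beta)=\int_0^Le_{2\beta}\,d\nu.$$
Put $F=\ln A-\frac12\ln N$. By (5), $R_f'$ and $F'$ have opposite signs.

Define probability measures on $[0,L]$ by $d\mathsf P=e_{m+\beta}\,d\mu/A$ and $d\mathsf Q=e_{2\beta}\,d\nu/N$. Their ratio $g=d\mathsf P/d\mathsf Q$ is proportional to $e_{m-\beta}w$, and
$$F'=\mathbb E_{\mathsf P}t-\mathbb E_{\mathsf Q}t=\operatorname{Cov}_{\mathsf Q}(t,g),\qquad F''=\operatorname{Var}_{\mathsf P}t-2\operatorname{Var}_{\mathsf Q}t.$$

The function $-\ln w$ is the composition of $x\mapsto\ln(1+\varepsilon e^x)$, which is strictly convex and increasing, with $-\ln S(\xi_ce^t)$, which is convex and strictly increasing. So $w$ is strictly decreasing and strictly log-concave.

**Location.** For $\beta\ge m$, $g$ is strictly decreasing, so $F'<0$. For $\beta<m-\max_{[0,L]}|(\ln w)'|$, $g$ is strictly increasing, so $F'>0$. A critical point therefore exists, and every critical point satisfies

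$$0<m-\beta\le\max_{[0,L]}|(\ln w)'|.\tag{10}$$

**Uniqueness.** At a critical point, $g-1$ is $\mathsf Q$-orthogonal to $1$ and $t$, so it changes sign at least twice. By strict log-concavity there are $0<t_1<t_2<L$ such that $g>1$ on $(t_1,t_2)$ and $g<1$ outside $[t_1,t_2]$. Since the two means agree,
$$\operatorname{Var}_{\mathsf P}t-\operatorname{Var}_{\mathsf Q}t=\int(t-t_1)(t-t_2)(g-1)\,d\mathsf Q<0.$$
Thus $F''<0$ at every critical point, so there is only one. This proves (i).

**Monotonicity.** By the implicit function theorem, the derivative of $\beta^\star$ in a parameter has the sign of the derivative of $F'$ in that parameter. The measure $\mathsf P$ does not depend on $\varepsilon$, so
$$\partial_\varepsilon F'=-\operatorname{Cov}_{\mathsf Q}\big(t,(S+\varepsilon)^{-1}\big)<0.$$

A shift of $t$ does not change $F'$. We may therefore differentiate in the cutoffs using the variable $\ln|\xi|$, in which they only move the endpoints of integration. Let $\bar t\in(0,L)$ be the common mean at $\beta^\star$, and let $\mathsf q$ be the density of $\mathsf Q$. Then
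$$\frac{\partial F'}{\partial\ln\xi_c}=\mathsf q(0)\,(g(0)-1)\,\bar t<0,\qquad\frac{\partial F'}{\partial\ln\xi_{\max}}=\mathsf q(L)\,(g(L)-1)\,(L-\bar t)<0.$$
Finally, $(\ln w)'=(1-w)\,\partial_t\ln S(\xi_ce^t)$ tends to zero uniformly as $\varepsilon\to0$. Together with (10), this proves (ii).

**Simulation.** Let $U_\ell$ and $Y_{\beta,\ell}$ be the variables $(\mathbf 1_{[0,L]}e_m\omega_\ell)(D)u(0)$ and $(e_\beta\omega_\ell)(D)y^{\rm hi}(0)$, scaled to unit variance. The vector $Y_\beta$ and the channel $\mathfrak D^\beta y$ determine each other. The pairs $(U_\ell,Y_{\beta,\ell})$ are independent Gaussian pairs with common correlation
$$\rho_\beta=\Big(q(e_m;\beta)\Big/\int_0^Le_{2m}\,d\mu\Big)^{1/2}\le\rho_{\beta^\star}.$$

Put $\tau=\rho_\beta/\rho_{\beta^\star}$ and $\tilde Y=\tau Y_{\beta^\star}+\sqrt{1-\tau^2}\,G$, where $G$ is an independent standard Gaussian vector. Then $(U,\tilde Y)$ has the law of $(U,Y_\beta)$.

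The tensor $\nabla^mu(0)$ is a fixed linear function of $U$ plus a contribution from outside the band. That contribution and $y^{\rm lo}$ are jointly independent of $(U,Y_\beta,\tilde Y)$. This proves (iii). ∎

### B.2 Proof of Theorem 4.3

Let $I(x)=\int_0^Le^{-xt}dt$ and
$$M(x)=-\frac{I'(x)}{I(x)}=\frac1x-\frac L{e^{xL}-1}.$$
With $\beta=m-\delta$, we have $A=I(2a+\delta)$ and $N=I(2a+2\delta)+\eta I(2\delta-b)$. Therefore $NF'=H_1-H_2$, where
$$H_1=I(2a+2\delta)\,[M(2a+\delta)-M(2a+2\delta)],$$
$$H_2=\eta\,I(2\delta-b)\,[M(2\delta-b)-M(2a+\delta)].$$

The following estimates are uniform in $0<\delta\le\delta_1:=(b-\kappa)/2$ and in $\gamma$. On $[2a,2a+b]$ we have $I(x)=x^{-1}(1+O(1/L))$ and $-M'(x)=x^{-2}(1+O(1/L))$. Integrating the second estimate gives
$$H_1=\frac{\delta}{4(2a+\delta)(a+\delta)^2}\,(1+O(1/L)).$$
Since $b-2\delta\ge\kappa$, we have $M(2\delta-b)=L-M(b-2\delta)=L+O(1)$. Using $\eta=e^{(2\gamma-b)L}$,
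$$H_2=\frac{Le^{2(\gamma-\delta)L}}{b-2\delta}\,(1+O(1/L)).$$
Hence

$$\frac{H_1}{H_2}=\frac{2\delta L\,e^{2\delta L}}{K(\delta)L^2e^{2\gamma L}}\,(1+O(1/L)).\tag{11}$$

At $\delta=\delta_1$ this ratio is at least a constant times $e^{\kappa L}/L$. So $F'>0$ there for large $L$, and Theorem 4.1 gives $0<\delta^\star<\delta_1$. Setting (11) equal to one yields
$$2L\delta^\star=W\big(K(\delta^\star)L^2e^{2\gamma L}(1+O(1/L))\big).$$

On $[0,\delta_1]$, the function $\ln K$ is bounded and Lipschitz. If $\gamma\le0$, the right side above is $O(\ln L)$. If $\gamma>0$, it is $2\gamma L+O(\ln L)$, because $\ln x-\ln\ln x\le W(x)\le\ln x$ for $x\ge e$. In both cases $\delta^\star=\gamma_++O(\ln L/L)$.

The argument of $W$ therefore equals $K(\gamma_+)L^2e^{2\gamma L}$ times $\exp(O(\ln L/L))$. The derivatives of $W$ and $\ln W$ with respect to $\ln x$ are $W/(1+W)$ and $1/(1+W)$, and both lie in $(0,1)$. So both $2L(\delta^\star-\delta_W)$ and $\ln(\delta^\star/\delta_W)$ are $O(\ln L/L)$, which is the claim. ∎

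### B.3 Proof of Proposition 4.4

**Part (i).** Write $q(\beta)=q(e_m;0,\beta)$ and $\psi=we_m$. For $\beta\ge m$, let $p=x_0+x_1e_\beta$ be the $\nu$-projection of $\psi$ onto $\mathcal V(0,\beta)$, and let $r=\psi-p$. Differentiating (3) gives
$$q'(\beta)=2x_1\langle r,te_\beta\rangle_\nu.$$

Suppose first that $x_1>0$. The function $\psi'/e_\beta=e_{m-\beta}\,w\,(m+(\ln w)')$ decreases strictly while it is positive, and stays nonpositive afterwards. So $r'=e_\beta(\psi'/e_\beta-x_1\beta)$ vanishes at most once and can only change sign from positive to negative. Since $r\perp\mathcal V(0,\beta)$, the sign pattern of $r$ is $-,+,-$.

The function $te_\beta$ is a strictly convex function of $e_\beta$. Subtracting its chord through the two zeros of $r$ leaves the pattern $+,-,+$, and the chord lies in $\mathcal V(0,\beta)$. Hence $q'(\beta)<0$.

Suppose instead that $x_1\le0$, so that $p$ is nonincreasing. Let $\bar e=I(2s-m)/I(2s)$ be the $\mu$-average of $e_m$ on $[0,L]$. By Chebyshev's covariance inequality and $\nu\ge\mu$,
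$$q(\beta)=2\int_0^Le_mp\,d\mu-\|p\|_\nu^2\le\int_0^L(2\bar ep-p^2)\,d\mu\le\frac{I(2s-m)^2}{I(2s)}=J(0)+o(1).$$
Here $J(\lambda)=(2s-2\lambda)/(2s-m-\lambda)^2$, which increases strictly on $[0,m]$.

Now take $\lambda=\kappa/2$ and test (3) with $e_\lambda$. Since $\eta I(-2\lambda-d)\le e^{-\kappa L}$, we get $q(\lambda)\ge J(\lambda)-o(1)$ uniformly in $\gamma\le m-\kappa$.

Fix $q_1\in(J(0),J(\lambda))$ and take $L$ large. Then $q(\lambda)>q_1$, and $q'(\beta)<0$ whenever $\beta\ge m$ and $q(\beta)>q_1$. Therefore $\sup_{\beta\ge m}q(\beta)\le\max\{q(m),q_1\}$. If $q(m)\le q_1$, the order $\lambda$ does strictly better. Otherwise $q'(m)<0$, and an order just below $m$ does strictly better. Now apply (5).

**Part (ii).** By the chaos argument of Appendix A.1, the risk is a strictly decreasing function of
$$\tilde q(\beta)=\frac{\Big(\int|\chi|^{m+\beta}\cos\big((\beta-m)\arg\chi\big)\,S\,d\xi\Big)^2}{\int|\chi|^{2\beta}(S+\varepsilon)\,d\xi},$$
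with both integrals over $\xi_c<|\xi|\le\xi_{\max}$. Dropping the cosine gives an upper bound $\bar q$ with the same value and derivative at $m$.

Since $|\chi|$ increases strictly with $|\xi|$ on the band, the location step of B.1 applies with $\ln|\chi|$ in place of $t$. It gives $\bar q'<0$ on $[m,\infty)$. Hence $\tilde q(\beta)\le\tilde q(m)$ for $\beta\ge m$, and $\tilde q'(m)<0$. ∎

## Appendix C: Proof of Theorem 5.1

Here $\eta=e^{-(2\beta_c+d)L}$, so $\varepsilon\to0$. For a list with entries below $s$, let $\Pi_{\boldsymbol\lambda}$ be the projection onto $\mathcal V(\boldsymbol\lambda)$ in $L^2([0,\infty),\mu)$.

**Lemma C.1 (Noise Cannot Be Cancelled).** Let $\phi\in L^2(\mu)$ and $L\to\infty$.

**(a)** If all entries of a fixed list $\boldsymbol\lambda$ are below $\beta_c$, then $q(\phi;\boldsymbol\lambda)\to\|\Pi_{\boldsymbol\lambda}\phi\|_\mu^2$.

**(b)** If $\boldsymbol\lambda_L\to\boldsymbol\lambda$, and $\boldsymbol\lambda^-$ consists of the entries of $\boldsymbol\lambda$ that are at most $\beta_c$, then $\limsup q(\phi;\boldsymbol\lambda_L)\le\|\Pi_{\boldsymbol\lambda^-}\phi\|_\mu^2$.

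*Proof.* In (a), $\eta\int_0^Lp^2e_d\,dt\to0$ for every $p\in\mathcal V(\boldsymbol\lambda)$. So the Gram matrix and the inner products in (3) converge to their noise-free values.

For (b), take maximizers $p_L$ in (3) with $\|p_L\|_\nu=1$, along a sequence that realizes the limit superior. Let $\boldsymbol\lambda^+$ consist of the remaining entries of $\boldsymbol\lambda$. Split $\boldsymbol\lambda_L$ into the two corresponding groups, and write $p_L=p_L^-+p_L^+$ accordingly.

The divided-difference bases of the two groups together converge to a basis of $\mathcal V(\boldsymbol\lambda^-)\oplus\mathcal V(\boldsymbol\lambda^+)$. Since $\|p_L\|_{L^2[0,1]}$ is bounded, so are the coefficients of $p_L$ in these bases. Along a subsequence, $p_L^\pm\to p^\pm\in\mathcal V(\boldsymbol\lambda^\pm)$ locally uniformly.

We claim that $p^+=0$. If $\boldsymbol\lambda^+$ is nonempty, choose $\beta_c<\vartheta<\vartheta'<\min\boldsymbol\lambda^+$. The noise part of $\|p_L\|_\nu^2=1$ gives
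$$\|p_L\|_{L^2[L-1,L]}\le Ce^{\beta_cL}.$$
By (9), $\|p_L^-\|_{L^2[L-1,L]}\le Ce^{\vartheta L}$. Hence $\|p_L^+\|_{L^2[L-1,L]}\le Ce^{\vartheta L}$ as well.

Now apply (9) to $t\mapsto p_L^+(L-t)$, whose exponents are eventually below $-\vartheta'$. With $N$ the length of the list, this gives
$$\|p_L^+\|_{L^2[0,1]}\le C(1+L)^Ne^{-\vartheta'L}e^{\vartheta L}\to0,$$
which proves the claim.

The functions $p_L\mathbf 1_{[0,L]}$ lie in the unit ball of $L^2(\mu)$ and converge locally uniformly to $p^-$. They therefore converge weakly, and $\|p^-\|_\mu\le1$. So
$$q(\phi;\boldsymbol\lambda_L)\to\langle\phi,p^-\rangle_\mu^2\le\|\Pi_{\boldsymbol\lambda^-}\phi\|_\mu^2.\qquad∎$$

**Part (i).** Let $R_\infty$ be the minimum of $R_f^0(0,\cdot)$ on $[0,\beta_c]^k$. The low-frequency term of (7) converges to its noise-free value by dominated convergence. With Lemma C.1(a) and (4), this gives $R_f(0,\boldsymbol\beta)\to R_f^0(0,\boldsymbol\beta)$ for each $\boldsymbol\beta\in[0,\beta_c)^k$. Since $R_f^0$ is continuous, $\limsup\min R_f\le R_\infty$.

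Conversely, take any sequence of minimizers. Pass to a subsequence along which they converge to some $\boldsymbol\beta$ and the operators $T$ converge. Delete the entries of $\boldsymbol\beta$ above $\beta_c$ to obtain $\boldsymbol\beta^-$. By Lemma C.1(b) and (7), the limit of $T$ is at most the noise-free operator of the list $(0,\boldsymbol\beta^-)$. By (8),
$$R_\infty\ge\lim\min R_f\ge R_f^0(0,\boldsymbol\beta^-)\ge R_\infty.$$
The last inequality holds because adding channels cannot raise the risk. This proves (i). It also shows that $R_f^0(0,\boldsymbol\beta^-)=R_\infty$ for every limit point $\boldsymbol\beta$.

**Part (ii).** Suppose that some entry of a limit point was deleted. The symbol of $f_1\in\mathcal Z$ has degree $m$, so one of its radial components $\phi=(f_1)_\ell$ has a nonzero coefficient on $e_m$. All exponents in $(0,\boldsymbol\beta^-)$ are below $m$. Thus
$$r=\phi-\Pi_{(0,\boldsymbol\beta^-)}\phi\ne0.$$

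The function $\lambda\mapsto\langle r,e_\lambda\rangle_\mu$ is real analytic on $(-\infty,s)$. It is not identically zero, because $\langle r,\phi\rangle_\mu>0$ and $\phi\in\operatorname{span}(e_0,\dots,e_m)$. It is therefore nonzero at some $\lambda\in(0,\beta_c)$.

Appending this $\lambda$ strictly increases the norm of the projection of $\phi$. By (7) and (8), $R_f^0(0,\boldsymbol\beta^-,\lambda)<R_\infty$. The new list has at most $k$ learned orders, all in $[0,\beta_c]$. This contradicts the definition of $R_\infty$.

**Part (iii).** The Müntz distance formula [11, §4.2] states that, in $L^2(0,\infty)$, for $a>0$ and distinct $a_i>0$,
$$\operatorname{dist}\big(e^{-at},\operatorname{span}_ie^{-a_it}\big)^2=\frac1{2a}\prod_i\Big(\frac{a-a_i}{a+a_i}\Big)^2.$$
Take $a_i=s-\lambda_i$ and extend to repeated orders by continuity. This gives

$$\frac{\|e_m-\Pi_{\boldsymbol\lambda}e_m\|_\mu^2}{\|e_m\|_\mu^2}=\prod_i\Big(\frac{m-\lambda_i}{2s-m-\lambda_i}\Big)^2.\tag{12}$$

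For a top-order target, the noise-free form of (5) shows that $R_f^0$ is a strictly increasing function of this product. For a linear one, it equals $v^{\rm hi}$ times the product.

On $[0,\beta_c]$ each factor lies in $(0,1)$ and decreases strictly in $\lambda_i$. So $R_f^0(0,\boldsymbol\beta^-)=R_\infty$ forces $\boldsymbol\beta^-$ to consist of $k$ copies of $\beta_c$. Substituting into (12) gives the stated limit. ∎

## Appendix D: Proof of Theorem 5.3

Here $L$ is fixed, so the norms of $L^2(\nu)$ and $L^2[0,L]$ are uniformly equivalent as $\eta\to0$. Uniformly on $[0,L]$,
$$\psi:=we_m=\frac{e_m}{1+\eta e_{2s+d}}=\psi_k+(-\eta)^ke_{\lambda_k}+O(\eta^{k+1}),\qquad\psi_k=\sum_{j<k}(-\eta)^je_{\lambda_j}.$$

Let $\boldsymbol\beta$ be a minimizer, sorted increasingly, and let $p$ be the $\nu$-projection of $\psi$ onto $\mathcal V(0,\boldsymbol\beta)$. By (3) and (5), $\boldsymbol\beta$ minimizes $\|\psi-p\|_\nu$. The list $(\lambda_0,\dots,\lambda_{k-1})$ is admissible, so $\|\psi-p\|_\nu=O(\eta^k)$ and hence $\|\psi_k-p\|_\nu=O(\eta^k)$.

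**Localization.** The function $\psi_k-p$ belongs to $\mathcal V(0,\boldsymbol\beta,\lambda_0,\dots,\lambda_{k-1})$. By Appendix A.2, its derivatives up to order $k+1$ are also $O(\eta^k)$ on $[0,L]$.

Put $P(x)=x\prod_i(x-\beta_i)$. Since $P(\partial_t)p=0$,
$$\sum_{j<k}(-\eta)^jP(\lambda_j)e_{\lambda_j}=O(\eta^k).$$
By linear independence, $P(\lambda_j)=O(\eta^{k-j})$. Each of the $k$ distinct positive numbers $\lambda_j$ is therefore approached by one of the $k$ orders, and hence by exactly one. It follows that $\beta_j-\lambda_j=O(\eta^{k-j})$.

**The limiting residual.** Write $p=x+\sum_{j<k}x_je_{\beta_j}$. Since $\sum_j(-\eta)^je_{\beta_j}=\psi_k+O(\eta^k)$, we get $x=O(\eta^k)$ and $x_j=(-\eta)^j+O(\eta^k)$.

Any sequence $\eta\to0$ thus has a subsequence along which $(\beta_j-\lambda_j)/(-\eta)^{k-j}\to c_j$ for each $j$, and, uniformly on $[0,L]$,
$$\frac{\psi-p}{(-\eta)^k}\longrightarrow r=e_{\lambda_k}-v-\sum_{j<k}(v_j+c_jt)e_{\lambda_j}$$
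for some constants $v$ and $v_j$.

For small $\eta$, the minimizer is interior and every $x_j$ is nonzero. The first-order conditions make $\psi-p$ orthogonal in $L^2(\nu)$ to $1$, $e_{\beta_j}$ and $te_{\beta_j}$. In the limit, $r$ is orthogonal in $L^2([0,L],\mu)$ to $1$, $e_{\lambda_j}$ and $te_{\lambda_j}$ for all $j<k$.

So $r$ is the residual of $e_{\lambda_k}$ after projection onto these $2k+1$ independent functions. This determines the $c_j$ independently of the subsequence and of the choice of minimizer.

**Signs.** By Appendix A.2, $r$ has at least $2k+1$ distinct zeros. Fix $j<k$ and apply the operator
$$\partial_t\prod_{i<k,\ i\ne j}(\partial_t-\lambda_i)^2,$$
which has order $2k-1$. The result has at least two distinct zeros and has the form
$$K_1e_{\lambda_k}-(K_2c_jt+K_3)e_{\lambda_j},\qquad K_1,K_2>0.$$
A line of slope $K_2c_j$ therefore meets the strictly increasing function $K_1e_{\lambda_k-\lambda_j}$ at two points. Hence $c_j>0$. ∎
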